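# On Approximate Description Length and Gaussian Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the approximate description length (ADL) of a real-valued function class compares with its Gaussian complexity. ADL is the expected number of bits needed to transmit an unbiased estimate of a function with variance at most one at each of $m$ given points. For a class with values in $[-1,1]$ and worst-case Gaussian complexity $\mathcal G_m$, we prove that
$$c\,(1+m\mathcal G_m^2)\le 1+\mathrm{ADL}_m\le C\,(1+m\mathcal G_m^2)\log^2 m,$$
and we construct classes on which the factor $\log^2m$ is attained. When the variance is averaged under a fixed measure, we characterize the description length up to universal constants. Both results extend to classes with arbitrary range. As a consequence, the generalization bound of Daniely and Granot for real-valued classes holds at the rate $O(1/\sqrt m)$, in place of $O((\log m)/\sqrt m)$.

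## I. Introduction

Compression is one of the oldest explanations of generalization: a predictor with a short description cannot overfit a large sample [1]. For real-valued models such as neural networks, exact descriptions are too long, and one works with approximate ones [2]. The other standard explanation uses Rademacher and Gaussian complexities, which measure how well a class correlates with noise [3]. It is natural to ask whether the two explanations have the same strength.

Daniely and Granot [4] introduced approximate description length, which requires the decoded function to be an unbiased estimate of the original. They showed that description length $n$ gives generalization error of order $\sqrt{n/m}\,\log m$ on $m$ examples, and they derived nearly optimal norm-based bounds for networks with smooth activations. Later, they treated two-layer networks with Lipschitz activations [5]. They also raised the question of whether the method is complete, that is, whether a class that generalizes well must have a short description [4]. Daniely and Katzhendler [6] found that ADL is essentially equivalent to covering numbers and VC dimension for real-valued classes, and that this equivalence breaks for high-dimensional outputs. Comparisons through covering numbers lose logarithmic factors in both directions, and to our knowledge it has remained open which of these losses are necessary.

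We settle this question for real-valued classes.

- We characterize, up to universal constants, the description length when the variance is averaged under a fixed measure (Theorem 2). This removes the factor $\log m$ from the generalization bound of [4], [5] (Corollary 3).
- For the original definition, which bounds the variance at every point, we prove that the description length is larger by at most $O(\log^2m)$ (Theorem 4).
- We prove that $\log^2m$ is the exact worst-case order of this gap (Theorem 10).

Several of our tools come from earlier work. Unbiased sparsification goes back to Maurey [7]. Randomized telescoping sums were developed by Rhee and Glynn [8] and used for ADL in [5]. Kremer, Nisan and Ron [9] related one-way communication under product distributions to VC dimension. Jain and Zhang [10] extended their upper bound to correlated inputs, at the price of the mutual information between the inputs, and our Lemma 5 is a weighted, real-valued analogue of that result. Chaining with mutual information appears in [11]. We remove shared randomness in the spirit of Newman [12], and we use the minimax theorem as Moran and Yehudayoff do for sample compression [13].

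The main new step in the upper bound concerns the test point. A hard test point may depend on the function, which can cost a factor $\log m$ at each scale of approximation. We show that all scales together consume only $O(\log m)$ units of information about that point. The lower bound uses a new class in which each scale determines where the next one is visible.

## II. Background

### A. Notation

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive universal constants, $a\lesssim b$ means $a\le Cb$, and $\asymp$ means that both directions hold. The variables $\xi_i$ are independent standard Gaussians, and the $\sigma_i$ are independent uniform signs. Entropy and mutual information are denoted by $H$ and $I$.

Unless stated otherwise, $A$ is a set of $m\ge2$ points, $\mathcal H$ is a nonempty bounded subset of $\mathbb R^A$, and $\mu$ is a probability measure on $A$. We write $\|f\|_\mu$ for the $L_2(\mu)$ norm and $B_\mu(g,r)$ for its closed balls.

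### B. Gaussian Complexity and Covering Numbers

Define
$$W_\mu(f)=\sum_{x\in A}\sqrt{\mu(x)}\,\xi_xf(x),\qquad w(\mathcal H,\mu)=\mathbb E\sup_{f\in\mathcal H}W_\mu(f),\qquad w^*(\mathcal H)=\sup_\mu w(\mathcal H,\mu).$$
By merging repeated points and normalizing, we have for all $x_i\in A$ and all weights $\theta_i\geq0$
$$\mathbb E\sup_{f\in\mathcal H}\sum_i\theta_i\xi_if(x_i)\le w^*(\mathcal H)\,\|\theta\|_2.\tag{1}$$

Let $\mathcal N(\mathcal H,\mu,r)$ be the least number of balls $B_\mu(g,r)$ that cover $\mathcal H$. Our complexity measure counts balls at the coarse scale and uses Gaussian complexity inside each ball:
$$\Gamma(\mathcal H,\mu)=1+\log\mathcal N(\mathcal H,\mu,2)+\sup_g w\big(\mathcal H\cap B_\mu(g,2),\mu\big)^2,\qquad \Gamma^*(\mathcal H)=\sup_\mu\Gamma(\mathcal H,\mu).$$
The inner supremum is over balls that meet $\mathcal H$. If $\mathcal H\subseteq[-1,1]^A$, one ball suffices and $\Gamma(\mathcal H,\mu)=1+w(\mathcal H,\mu)^2$.

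For a class on an arbitrary domain, let
$$\mathcal G_m=\sup_{x_1,\dots,x_m}\frac1m\,\mathbb E\sup_{f\in\mathcal H}\sum_{i=1}^m\xi_if(x_i).$$
Then
$$\sqrt m\,\mathcal G_m\le\sup_{|A|\le m}w^*(\mathcal H|_A)\le2\sqrt m\,\mathcal G_m.\tag{2}$$
The first inequality follows by taking empirical measures. For the second, repeat each $x$ exactly $\lceil m\mu(x)\rceil$ times. This gives at most $2m$ points, and Gaussian averages are monotone in the weights and subadditive over samples.

### C. Approximate Description Length

A *compressor* consists of a decoder $D$, which maps finite binary strings to $\mathbb R^A$, and an encoder, which maps each $f\in\mathcal H$ to a random string $\kappa$. We write $\hat f=D(\kappa)$. The length of the compressor is $\sup_f\mathbb E|\kappa|$.

Following [5], $\mathrm{ADL}(\mathcal H)$ is the infimum of the lengths of compressors satisfying
$$\mathbb E\hat f(x)=f(x),\qquad \operatorname{Var}\hat f(x)\le1\qquad\text{for all }f\in\mathcal H,\ x\in A.$$
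On an arbitrary domain, $\mathrm{ADL}_m$ is the supremum of this quantity over restrictions to at most $m$ points.

We define $\mathrm{ADL}(\mathcal H,\mu)$ by the weaker requirements that $\mathbb E\hat f=f$ on the support of $\mu$ and $\mathbb E\|\hat f-f\|_\mu^2\le1$. Thus $\mathrm{ADL}(\mathcal H,\mu)\le\mathrm{ADL}(\mathcal H)$.

### D. Auxiliary Results

Besides elementary concentration inequalities and the minimax theorem, we use four known results.

**(F1) Sudakov's inequality** [14]. An $\varepsilon$-separated subset of $\mathcal H$ in $L_2(\mu)$ has log-cardinality at most $Cw(\mathcal H,\mu)^2/\varepsilon^2$.

**(F2) Contraction** [14]. If $\phi_i:\mathbb R\to\mathbb R$ is $\theta_i$-Lipschitz, then
$$\mathbb E\sup_f\sum_i\sigma_i\phi_i(f(x_i))\le\sqrt{\pi/2}\;\mathbb E\sup_f\sum_i\theta_i\xi_if(x_i).$$

**(F3) Majorizing measure theorem** [15]. There are sets $T_k\subseteq\mathcal H$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$ such that, for every $f\in\mathcal H$,
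$$\sum_{k\ge0}2^{k/2}\min_{g\in T_k}\|f-g\|_\mu\le Cw(\mathcal H,\mu).$$

**(F4) Strong functional representation lemma** [16]. Any pair $(U,V)$ of finitely valued random variables can be realized so that $V$ is a function of $(U,Z)$, where $Z$ is independent of $U$ and $H(V\mid Z)\le3(I(U;V)+1)$.

## III. Description Length under a Fixed Measure

We begin with an argument of PAC-Bayesian type. Since $W_\mu$ is linear and $\hat f$ is unbiased, it needs no chaining.

**Lemma 1.** *For every ball $B_\mu(g,r)$ that meets $\mathcal H$,*
$$w\big(\mathcal H\cap B_\mu(g,r),\mu\big)^2\le4(1+r^2)\big(1+\mathrm{ADL}(\mathcal H,\mu)\big).$$

*Proof.* Take an admissible compressor of length $n$. The weights $Q(\kappa)=2^{-2|\kappa|-1}$ sum to one. For $\lambda>0$, put
$$R=\log\sum_\kappa Q(\kappa)\exp\Big(\lambda W_\mu(D(\kappa)-g)-\frac{\lambda^2}2\|D(\kappa)-g\|_\mu^2\Big).$$
Then $\mathbb Ee^R=1$, so $\mathbb ER\le0$. For every string $\kappa$,
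$$\lambda W_\mu(D(\kappa)-g)\le R+\frac{\lambda^2}2\|D(\kappa)-g\|_\mu^2+(2|\kappa|+1)\log2.$$
Fix the Gaussians and $f\in\mathcal H\cap B_\mu(g,r)$, and average over the encoding of $f$. This gives
$$\lambda W_\mu(f-g)\le R+\frac{\lambda^2}2(1+r^2)+(2n+1)\log2.$$
Take the supremum over $f$, take expectations, and optimize $\lambda$. ∎

**Theorem 2.** *For every $\mathcal H$ and $\mu$,*
$$1+\mathrm{ADL}(\mathcal H,\mu)\asymp\Gamma(\mathcal H,\mu).$$

**Remark.** After rescaling, Theorem 2 gives the optimal expected length of an unbiased quantizer for any bounded subset of Euclidean space, at any prescribed variance, up to universal constants.

*Proof.* Take an admissible compressor of length at most $n$, where $n>0$. By Markov's inequality, every $f$ has a string with $|\kappa|\le2n$ and $\|D(\kappa)-f\|_\mu\le2$. Hence $\mathcal N(\mathcal H,\mu,2)\le2^{2n+1}$. Together with Lemma 1, this proves $\Gamma(\mathcal H,\mu)\lesssim1+\mathrm{ADL}(\mathcal H,\mu)$.

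For the converse, restrict to the support of $\mu$ and fix a smallest cover by balls of radius 2. The encoder first names a ball containing $f$. Apply (F3) to the part of $\mathcal H$ in that ball. Let $\pi_k$ be a nearest point to $f$ in $T_k$, and put $\Delta_k=\pi_k-\pi_{k-1}$. Then
$$f=\pi_0+\sum_{k\ge1}\Delta_k,\qquad S:=\sum_{k\ge1}2^{k/2}\|\Delta_k\|_\mu\lesssim\sqrt{\Gamma(\mathcal H,\mu)}.$$
Select each $k$ with $\Delta_k\ne0$ independently, with probability $p_k=\min\{1,\,S2^{-k/2}\|\Delta_k\|_\mu\}$, and consider
$$\pi_0+\sum_{k\text{ selected}}\Delta_k/p_k.$$
The decoder must know the multiplier $1/p_k$, so we first replace $p_k$ by the smallest integer power of $1/2$ that is at least $\max\{p_k,4^{-k}\}$. This value can be specified with $O(k)$ bits.

The resulting estimate is unbiased, because the series converges absolutely. Terms with $p_k=1$ contribute no variance, so the total variance is at most
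$$\sum_k2^{k/2}\|\Delta_k\|_\mu/S=1.$$
A selected term is specified by $k$, $p_k$, $\pi_k$ and $\pi_{k-1}$, which take $O(2^k)$ bits. The expected number of these bits is
$$O\Big(\sum_k2^kp_k\Big)=O(S^2+1).$$
Adding the name of the ball gives length $O(\Gamma(\mathcal H,\mu))$. ∎

**Corollary 3.** *Let $\mathcal H$ be a real-valued class on an arbitrary domain, and let $\ell:\mathbb R\times\mathcal Y\to[0,B]$ be $L$-Lipschitz in its first argument. Suppose that $\Gamma(\mathcal H,\mu)\le n$ for every empirical measure $\mu$ of $m$ points. This holds in particular with $n=C(1+\mathrm{ADL}_m)$. Then, for i.i.d. examples and under the usual measurability assumptions,*
$$\mathbb E\sup_{f\in\mathcal H}\Big[\mathbb E\,\ell(f(x),y)-\frac1m\sum_{i=1}^m\ell(f(x_i),y_i)\Big]\lesssim(L+B)\sqrt{\frac nm}.$$

*Proof.* By symmetrization, it suffices to bound the Rademacher average on a fixed sample. Split $\mathcal H$ into at most $e^n$ parts, each inside an empirical ball of radius 2. On each part, the variable
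$$\sup_f\frac1m\sum_i\sigma_i\ell(f(x_i),y_i)$$
has mean $O(L\sqrt{n/m})$ by (F2). By the bounded differences inequality, it is sub-Gaussian around its mean with variance proxy $B^2/m$. Maximizing over the parts therefore adds at most $B\sqrt{2n/m}$. ∎

## IV. Description Length under Pointwise Variance Constraints

In Theorem 2 the decoder knows $\mu$. Under the original definition, a single decoder must serve all measures, including those that depend on $f$.

**Theorem 4.** *For every bounded $\mathcal H\subseteq\mathbb R^A$,*
$$\Gamma^*(\mathcal H)\lesssim1+\mathrm{ADL}(\mathcal H)\lesssim\Gamma^*(\mathcal H)\log^2m.$$
*In particular, for a class with values in $[-1,1]$ on any domain,*
$$1+m\mathcal G_m^2\lesssim1+\mathrm{ADL}_m\lesssim(1+m\mathcal G_m^2)\log^2m.$$

The left inequality follows from Theorem 2, and the second statement follows from the first by (2). It remains to prove the right inequality. In Subsections A and B, $F\subset\mathbb R^A$ is a finite class and $G$ is a positive number with $G\ge w^*(F)$.

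### A. Approximation at a Single Scale

**Lemma 5.** *Let $(U,X)$ be a random element of $F\times A$, let $b:F\times A\to[0,\infty)$, and put $\beta^2=\mathbb E\,b(U,X)^2$. For every $t\ge1$, one can generate $g\in F$ from $U$ and fresh randomness so that $I(U;g)\le4t$ and*
$$\mathbb E\,b(U,X)\,|U(X)-g(X)|\le C_0G\beta\sqrt{\frac{1+I(U;X)}t},$$
*where $C_0$ is universal.*

*Proof.* The case $\beta=0$ is trivial, so we normalize to $\beta=1$. Let $\rho$ be the law of $X$, and let $\mu_u$ be its law given $U=u$. On pairs of positive probability, define
$$\iota(u,x)=\max\Big\{0,\log\frac{\mu_u(x)}{\rho(x)}\Big\},\qquad j(u,x)=\big\lceil1+\iota(u,x)+\log(1+b(u,x))\big\rceil.$$
The negative part of a log-likelihood ratio has mean at most $1/e$. Hence $\mathbb E\iota\le I(U;X)+1$ and
$$\mathbb Ej\le q^2:=I(U;X)+4.$$

*Sampling.* Given $U=u$, form a multiset $Z$ that contains, independently for each $x$, a Poisson number of copies of $(x,j(u,x))$ with mean
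$$\lambda_u(x)=\frac{t\,b(u,x)\,\mu_u(x)}{q\sqrt{j(u,x)}}.$$
List $Z$ as $(x_i,j_i)_i$ and assign the weights $\theta_i=q\sqrt{j_i}/t$. For every function $\phi$ on $A$,
$$\mathbb E\Big[\sum_i\theta_i\phi(x_i)\,\Big|\,U=u\Big]=\sum_xb(u,x)\mu_u(x)\phi(x).\tag{3}$$
By Cauchy–Schwarz, $\mathbb E[b\sqrt j]\le q$. Therefore
$$\mathbb E|Z|\le t,\qquad\mathbb E\|\theta\|_2^2=\frac qt\,\mathbb E[b\sqrt j]\le\frac{q^2}t.\tag{4}$$

*Information.* Compare $Z$ with the Poisson process on $A\times\{1,2,\dots\}$ of intensity $\lambda^0(x,j)=t\rho(x)2^{-j}$, whose total mass is $t$. The relative entropy of Poisson laws with means $\lambda,\lambda^0$ is $\lambda\log(\lambda/\lambda^0)-\lambda+\lambda^0$. At $j=j(u,x)$ we have $\lambda_u(x)/\lambda^0(x,j)\le be^\iota2^j\le e^{2j}$. Mutual information is at most the mean relative entropy to any fixed law, so
$$I(U;Z)\le t+\frac{2t}q\,\mathbb E[b\sqrt j]\le3t.$$

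By (1) and (F1), $F$ contains a net of at most $e^t$ elements with radius $CG\|\theta\|_2/\sqrt t$ for the seminorm $(\sum_i\theta_i^2f(x_i)^2)^{1/2}$. Fix such a net for each $Z$, and let $g$ be its nearest element to $U$. Then
$$I(U;g)\le I(U;Z)+H(g\mid Z)\le4t.$$

*Error.* By Cauchy–Schwarz and (4),
$$\mathbb E\sum_i\theta_i|U(x_i)-g(x_i)|\le\frac{CG}{\sqrt t}\,\mathbb E\big[\sqrt{|Z|}\,\|\theta\|_2\big]\le\frac{CGq}{\sqrt t}.\tag{5}$$
Given $U$, let $Z'$ be an independent copy of $Z$. The difference $Z'-Z$ is distributed as the union $Z\cup Z'$ with independent uniform signs. Using (3), Jensen's inequality, (F2), (1) and (4) in this order, we obtain
$$\mathbb E\sup_{f\in F}\Big[\sum_xb(U,x)\mu_U(x)|U(x)-f(x)|-\sum_i\theta_i|U(x_i)-f(x_i)|\Big]\le\frac{CGq}{\sqrt t}.\tag{6}$$
Since $g$ and $X$ are independent given $U$, adding (5) and (6) proves the lemma. ∎

### B. Approximation at All Scales

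Fix an integer $K\ge1$ and a number $t\ge1$, and put $t_k=16^kt$. A *task* is a pair $\omega=(f,\nu)$, where $f\in F$ and $\nu=(\nu_1,\dots,\nu_K)$ consists of nonnegative functions on $A$ with
$$\|\nu\|:=\sum_{x\in A}\Big(\sum_{k=1}^K\nu_k(x)^2\Big)^{1/2}\le2.$$
For $\mathbf g=(g_1,\dots,g_K)\in F^K$, define
$$\operatorname{err}(\omega,\mathbf g)=\sum_{k=1}^K\sqrt{t_k}\sum_{x\in A}\nu_k(x)\,|f(x)-g_k(x)|.$$
Applying Lemma 5 separately at each scale gives error $O(G\sqrt{K\log m})$. The next lemma replaces the product by a sum.

**Lemma 6.** *For every finitely valued random task $\omega$, there is a jointly distributed $\mathbf g\in F^K$ with $I(\omega;g_k)\le5t_k$ for all $k$ and*
$$\mathbb E\operatorname{err}(\omega,\mathbf g)\lesssim G\sqrt{K+\log m}.$$

*Proof.* Given $\omega$, draw $X\in A$ with probabilities $\mu_\omega(x)$ proportional to $(\sum_k\nu_k(x)^2)^{1/2}$, and put $a_k=\nu_k(X)/\mu_\omega(X)$. If $\nu=0$, take $\mu_\omega$ uniform. Then $\sum_ka_k^2\le4$. The smoothed weights $b_k=\sum_{j\le k}2^{j-k}a_j$ satisfy
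$$a_k\le b_k,\qquad b_k\le2b_{k+1}\ \ (k<K),\qquad\sum_kb_k^2\le16.$$
Put $\beta_k^2=\mathbb Eb_k^2$. All variables constructed below are generated from $\omega$ without access to $X$. They are therefore jointly independent of $X$ given $\omega$.

*Construction.* Suppose that $V_{k-1}=(g_1,\dots,g_{k-1})$ has been constructed. For a random $u\in F$ generated from $(\omega,V_{k-1})$, define
$$J_k(u)=\mathbb E\,b_k|f(X)-u(X)|+C_0G\beta_k\sqrt{\frac{1+I(u;X\mid V_{k-1})}{t_k}}.$$
This is a continuous function of the conditional law of $u$, which ranges over a compact set. Let $u_k$ be a minimizer.

Conditionally on each value $v$ of $V_{k-1}$, apply Lemma 5 to $(u_k,X)$, with parameter $t_k$ and weight
$$b(u,x)=\mathbb E[b_k\mid u_k=u,\ X=x,\ V_{k-1}=v].$$
Call the output $g_k$. Conditional Jensen's inequality, Cauchy–Schwarz over $v$ and the triangle inequality give
$$\mathcal E_k:=\mathbb E\,b_k|f(X)-g_k(X)|\le J_k(u_k)=\min_uJ_k(u).\tag{7}$$
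By data processing, $I(\omega;g_k\mid V_{k-1})\le4t_k$. The chain rule then gives $I(\omega;g_k)\le\sum_{j\le k}4t_j\le5t_k$.

*Comparison with the next scale.* Once all $K$ stages are complete, set $g_{K+1}=f$ and $\mathcal E_{K+1}=0$. Put $h_k=I(g_k;X\mid V_{k-1})$. By the chain rule,
$$\sum_{k=1}^{K+1}h_k\le H(X)\le\log m,\qquad I(g_{k+1};X\mid V_{k-1})\le h_k+h_{k+1}.$$
The variable $g_{k+1}$ is independent of $X$ given $(\omega,V_{k-1})$. Its conditional law is thus one of those over which (7) minimizes, and so
$$\mathcal E_k\le J_k(g_{k+1})\le2\mathcal E_{k+1}+C_0G\beta_k\sqrt{\frac{1+h_k+h_{k+1}}{t_k}}.$$
Let $S=\sum_{k\le K}\sqrt{t_k}\,\mathcal E_k$. Multiply the last inequality by $\sqrt{t_k}=\sqrt{t_{k+1}}/4$ and sum over $k$. Cauchy–Schwarz yields
$$S\le\frac S2+4C_0G\sqrt{K+2\log m}.$$
Finally, $\mathbb E\operatorname{err}(\omega,\mathbf g)\le S$ because $a_k\le b_k$. ∎

We now pass from random tasks to codes that work for every function and every point.

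**Lemma 7.** *Suppose that*
$$e^t\ge1+\log_2|F|+mK\log_2(mK+1).\tag{8}$$
*Then there are probability distributions $Q_1,\dots,Q_K$ on $F$ such that every $f\in F$ admits random $g_1,\dots,g_K\in F$ with*
$$\sum_{k=1}^K16^{-k}\,\mathbb E\log\frac1{Q_k(g_k)}\lesssim tK\tag{9}$$
*and, for every $x\in A$,*
$$\sum_{k=1}^K16^k\big(\mathbb E|f(x)-g_k(x)|\big)^2\lesssim\frac{G^2(K+\log m)}t.\tag{10}$$

*Proof.* For $Q=(Q_1,\dots,Q_K)$, define
$$\Phi(\omega,\mathbf g,Q)=\frac1K\sum_k\frac1{t_k}\log\frac1{Q_k(g_k)}+\frac{\operatorname{err}(\omega,\mathbf g)}{G\sqrt{K+\log m}}.$$
Let $\Omega$ be the set of tasks with all $\nu_k(x)\in\{0,\frac1{mK},\frac2{mK},\dots,1\}$. Then $|\Omega|\le|F|(mK+1)^{mK}$.

Let $\omega$ be uniform on a nonempty subset of $\Omega$. Apply Lemma 6, and then apply (F4) to each pair $(\omega,g_k)$, using independent variables $Z_k$. This preserves the expected error, which depends only on the laws of these pairs. If $Q_k$ is the conditional law of $g_k$ given $Z_k$, then $\mathbb E\Phi\le C_1$ for a universal $C_1$. Fix values of the $Z_k$ for which this bound still holds. By Markov's inequality, the resulting $Q$ satisfies $\min_{\mathbf g}\Phi\le2C_1$ on at least half of the subset.

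Start with all of $\Omega$, remove the tasks served in this way, and repeat. By (8), the process ends within $e^t$ rounds. Let $Q$ be the average of the distributions obtained. Averaging increases each $\log(1/Q_k)$ by at most $t$, so
$$\min_{\mathbf g}\Phi(\omega,\mathbf g,Q)\le2C_1+1\qquad(\omega\in\Omega).$$
The same bound holds for every task with $\|\nu\|\le1$, since rounding its entries up to the grid produces a task in $\Omega$.

Now fix $f$. The function $\Phi$ is affine in $\nu$ on the compact convex set $\{\nu\ge0:\|\nu\|\le1\}$. By the minimax theorem, there is a distribution on $\prod_k\operatorname{supp}Q_k$ under which $\mathbb E\Phi\le2C_1+1$ for all such $\nu$. Ta king $\nu=0$ gives (9). Maximizing over $\nu$ supported at one point $x$ gives (10). ∎

### C. Construction of the Compressor

The following lemma reduces the problem to classes of bounded range. Its proof is in Appendix A.

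**Lemma 8.** *The class $\mathcal H$ can be covered by $\exp(C\,\Gamma^*(\mathcal H)\log^2m)$ balls of radius $20$ in the supremum norm.*

*Proof of Theorem 4.* First let $\mathcal H\subseteq[-1,1]^A$ and $G=1+w^*(\mathcal H)$. We construct an unbiased compressor with length $O(G^2\log^2m)$ and variance at most $1/400$ at every point. Set
$$K=\lceil\log_2m\rceil,\qquad\delta=c_2\,4^{-K},\qquad t=C_2G^2\log m,$$
where we choose $c_2$ small and then $C_2$ large. Let $F$ be a maximal $\delta$-separated subset of $\mathcal H$ in the supremum norm. Volume comparison gives $|F|\le(1+2/\delta)^m$, so (8) holds.

Given $f\in\mathcal H$, choose $\bar f\in F$ within distance $\delta$, and apply Lemma 7 to $\bar f$. Put $e_k(x)=\mathbb E|\bar f(x)-g_k(x)|$. Let $f_k$ be the pointwise median of five independent copies of $g_k$. The median errs by more than $r$ only if three copies do, so
$$\mathbb P\big(|f_k(x)-\bar f(x)|>r\big)\le10\,(e_k(x)/r)^3.$$
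Integrating gives $\mathbb E(f_k(x)-\bar f(x))^2\le14e_k(x)^2$.

Let $f_{K+1}$ be an unbiased random rounding of $f$ to the grid $(\delta\mathbb Z)^A$. Write $\varepsilon_k(x)^2=\mathbb E(f_k(x)-f(x))^2$. By (10) and the choice of constants,
$$\sum_{k=1}^{K+1}16^k\varepsilon_k(x)^2\le C\Big(\frac{G^2\log m}t+16^K\delta^2\Big)\le\frac1{2000}.$$

Take independent Bernoulli variables $\chi_k$ with means $16^{-k}$, and define
$$\hat f=f_1+\sum_{k=1}^K16^k\chi_k\,(f_{k+1}-f_k).$$
Averaging over the $\chi_k$ gives $f_{K+1}$, so $\hat f$ is unbiased. Moreover,
$$\operatorname{Var}\hat f(x)\le\varepsilon_{K+1}(x)^2+2\sum_{k=1}^K16^k\big(\varepsilon_k(x)^2+\varepsilon_{k+1}(x)^2\big)\le\frac5{2000}=\frac1{400}.$$

The encoder sends the $K$ bits $\chi_k$, followed by those $f_k$ that occur in $\hat f$. Each $f_k$ is needed with probability at most $17\cdot16^{-k}$, independently of its value. For $k\le K$, it is specified by five words of the Shannon code for $Q_k$. By (9), these words have total expected length $O(tK)$. The function $f_{K+1}$ takes $O(m\log m)$ bits and is needed with probability at most $m^{-4}$. The total is $O(G^2\log^2m)$.

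For a general class, first name a centre $g$ from Lemma 8 with $\|f-g\|_\infty\le20$. Consider
$$\mathcal H_g=\{(f-g)/20:\ f\in\mathcal H,\ \|f-g\|_\infty\le20\}.$$
Lemma 1 with $r=20$ and Theorem 2 give $w^*(\mathcal H_g)^2\lesssim\Gamma^*(\mathcal H)$. Apply the construction above to $\mathcal H_g$, multiply the output by 20, and add $g$. The variance is at most one, and the length is $O(\Gamma^*(\mathcal H)\log^2m)$. ∎

The pointwise constraint also controls adaptively chosen points. This yields a bound on sequential Rademacher complexity [17] with no logarithm of the horizon.

**Corollary 9.** *Let $\mathcal H\subseteq[-1,1]^A$, and let each $x_i\in A$ be a function of $\sigma_1,\dots,\sigma_{i-1}$. For every $T$,*
$$\mathbb E\sup_{f\in\mathcal H}\sum_{i=1}^T\sigma_if(x_i)\lesssim\sqrt{T(1+\mathrm{ADL}(\mathcal H))}\lesssim(1+w^*(\mathcal H))\sqrt T\log m.$$

*Proof.* For every fixed $g$, successive conditioning gives
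$$\mathbb E\exp\Big(\lambda\sum_i\sigma_ig(x_i)-\frac{\lambda^2}2\sum_ig(x_i)^2\Big)\le1.$$
Repeat the proof of Lemma 1 with this inequality. For every realized sequence of points, the average of $\sum_i\hat f(x_i)^2$ over the encoding is at most $2T$. This gives the first bound, and Theorem 4 gives the second. ∎

## V. Optimality of the Logarithmic Factor

**Theorem 10.** *For all sufficiently large $m$ and all $1\le\Lambda\le m^{1/20}$, there is a class $\mathcal H$ with values in $[-1,1]$, on at most $m$ points, such that*
$$w^*(\mathcal H)\le C\Lambda,\qquad\mathrm{ADL}(\mathcal H)\ge c\Lambda^2\log^2m.$$

**Remark.** The left inequality in Theorem 4 is also sharp: both sides have order $d$ for the class of all sign patterns on $d$ points. For Boolean classes, Sauer's lemma limits the gap to $O(\log m)$. The second logarithm is therefore specific to real-valued classes.

### A. The Class

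A *word* is a pair $(h,z)$ consisting of a key $h\in\{0,1\}^N$ and a label $z\in\{-1,1\}^N$. At each index $i\in[N]$ it displays one of four symbols $(h(i),z(i))$.

Put $L_\eta=\lceil\eta^{-2}\log(8N)\rceil$. We call an indexed family of $M$ words *$\eta$-balanced* if the following holds for every choice of $L_\eta$ members. At all but at most $2\eta^{-2}\log M$ indices, each of the four symbols has frequency within $\eta$ of $1/4$ among the chosen members. The indices where this fails are called *bad*.

**Lemma 11.** *For $M,N\ge2$ and $\eta_1,\eta_2\in(0,1/4)$, there is a family of $M$ words that is both $\eta_1$-balanced and $\eta_2$-balanced.*

The proof is in Appendix B. Let $K=\lfloor(\log_2m)/29\rfloor$, and set
$$d_s=16^s,\qquad N=16^{7K},\qquad\eta_1=\frac1{20},\qquad\eta_2=\frac{4^{-2K}}{100}.$$
For each level $s\in\{K+1,\dots,2K\}$, choose a family $\mathcal Y_s$ of $2^{d_{s-4}}$ words by Lemma 11. For large $K$, the number of bad indices is at most $d_{s-1}$ for the parameter $\eta_1$, and at most $\eta_2^2N$ for the parameter $\eta_2$.

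The domain consists of the pairs $(i,c)$ with $i\in[N]$ and $c=(c_{K+1},\dots,c_{2K})\in\{0,1\}^K$. It has $2^{29K}\le m$ points. For $y=(y_s)_s$ with $y_s=(h_s,z_s)\in\mathcal Y_s$, define
$$\varphi_s^y(i,c)=z_s(i)\,\mathbf 1\{c_r=h_r(i)\text{ for all }K<r\le s\},\qquad f_y=\sum_{s=K+1}^{2K}4^{-s}\varphi_s^y.$$
Let $\mathcal F$ be the set of all $f_y$, and let $\mathcal H=\Lambda\mathcal F$. Since $|f_y|\le4^{-K}$ and $\Lambda\le4^K$ for large $m$, this class has values in $[-1,1]$.

### B. Gaussian Complexity

Under a fixed measure, using the freedom available at one level hides a constant fraction of the mass that finer levels could use. We make this precise as follows.

**Lemma 12.** *We have $w^*(\mathcal F)\le C$.*

*Proof.* Fix $\mu$ and write $W=W_\mu$. For $K\le s\le2K$, a *cell of level $s$* is a set obtained by fixing $i$ and $c_{K+1},\dots,c_s$. A prefix $v=(y_{K+1},\dots,y_s)$ selects one such cell for each $i$, namely the cell that agrees with its keys. Denote the mass of this cell by $\mu_v(i)$. Let $\tau(v)$ be the total mass of the selected cells after the $d_s$ heaviest are deleted. Ties are broken by a fixed rule. Extending a prefix cannot increase $\tau$.

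*Step 1: most extensions lose mass.* Let $v$ be a prefix of level $s-1$. Call its extension by $y_s$ *regular* if $\tau(v,y_s)\le\frac23\tau(v)$. We claim that fewer than $L_{\eta_1}$ extensions are irregular.

Let $J$ consist of the indices outside the $d_s$ heaviest for $\mu_v$. Then
$$\sum_{i\in J}\mu_v(i)\le\tau(v),\qquad\max_{i\in J}\mu_v(i)\le\frac{\tau(v)}{15d_{s-1}},\qquad\tau(v,y_s)\le\sum_{i\in J}\mu_{(v,y_s)}(i).$$
Average the last sum over any $L_{\eta_1}$ words. At a good index, each key value has frequency at most $3/5$. The bad indices contribute at most $\tau(v)/15$ in total. The average is thus at most $(3/5+1/15)\tau(v)=\frac23\tau(v)$, and one of the chosen extensions is regular. This proves the claim.

For a given $y$, let $n_s$ be the number of regular extensions up to level $s$. Let $s-j_s$ be the level of the last of them, or $K$ if there is none. For $0\le r\le s$, the cells selected at level $s$, after deletion of the $d_r$ heaviest, have total mass at most
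$$(2/3)^{\,n_s-(s-r)}.\tag{11}$$
Indeed, for $r\ge K$ this mass is at most the value of $\tau$ at level $r$, and at least $n_s-(s-r)$ regular extensions have occurred by that level. For $r<K$, the quantity (11) exceeds one.

*Step 2: a maximal inequality.* If $\mathcal S$ is a finite family of functions with $\|\phi\|_\mu\le1$, a union bound shows that
$$R_{\mathcal S}=\max_{\phi\in\mathcal S}\Big(W(\phi)-\|\phi\|_\mu\sqrt{2\log|\mathcal S|}\Big)_+$$
satisfies $\mathbb P(R_{\mathcal S}>u)\le e^{-u^2/2}$, and hence $\mathbb ER_{\mathcal S}\le2$. We apply this below to $O(K^3)$ deterministic families. Let $R$ be the sum of the corresponding variables, so that $\mathbb ER\lesssim K^3$.

*Step 3: decay in $j_s$.* For fixed $s$ and $j$, Step 1 shows that the family $\{\varphi_s^y:j_s=j\}$ has log-cardinality at most $d_{s-j}+K\log L_{\eta_1}$. This is $O(d_{s-j})$, because $s-j\ge K$. Therefore
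$$W(\varphi_s^y)\le C\,4^{s-j_s}+R.\tag{12}$$

*Step 4: decay in $n_s$.* Write $n=n_s$ and $\beta=(2/3)^n$, and rank the selected cells by decreasing mass. For $0\le r\le s$, let block $r$ consist of the cells with rank in $(d_{r-1},d_r]$ and mass at least $\beta/d_s$.

The cells in no block have total mass at most $2\beta$. The restriction of $\varphi_s^y$ to them is determined by the prefix, so it belongs to a family of log-cardinality at most $d_s$.

Block $r$ has mass at most $\beta(3/2)^{s-r+1}$. This follows from (11) for $r\geq1$ and is trivial for $r=0$. In the whole domain, at most $d_s/\beta$ cells of level $s$ have mass at least $\beta/d_s$. The restriction of $\varphi_s^y$ to block $r$ is a signed sum of the indicators of at most $d_r$ of these cells. It therefore belongs to a family, depending only on $(s,n,r)$, of log-cardinality at most
$$d_r\log\frac{2e\,d_s}{\beta d_r}\lesssim d_r(1+n+s-r).$$
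Applying Step 2 to all these pieces gives
$$W(\varphi_s^y)\le C4^s\sqrt\beta\,\Big(1+\sum_{r=0}^s\sqrt{(3/32)^{s-r}(1+n+s-r)}\Big)+R\le C4^s(0.9)^{n_s}+R.\tag{13}$$

*Step 5: summation.* For a fixed $y$, the pairs $(n_s,j_s)$ are distinct for distinct $s$. By (12) and (13), simultaneously for all $y$,
$$W(f_y)\le C\sum_{n,j\ge0}\min\{(0.9)^n,4^{-j}\}+4^{-K}R.$$
The series converges, since its terms are at most $(0.9)^{n/2}2^{-j}$. Also $4^{-K}\mathbb ER\le C$. ∎

### C. Description Length

For a function $g$ on the domain, put
$$g^y(i)=g\big(i,h_{K+1}(i),\dots,h_{2K}(i)\big).$$
At these points every level of $f_y$ is visible, so $f_y^y=\sum_s4^{-s}z_s$. In this subsection, norms and inner products refer to the uniform measure on $[N]$, and $\eta=\eta_2$.

**Lemma 13.** *Fix $g$, a level $s$, and the words $y_r$ for $r\ne s$. Fewer than $L_\eta$ choices of $y_s$ satisfy*
$$\langle g^y,z_s\rangle>6\eta\|g^y\|.$$

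*Proof.* Suppose that $L_\eta$ words do, and sum their inner products. By Cauchy–Schwarz, the bad indices contribute at most $\eta\sum_{y_s}\|g^y\|$.

At a good index $i$, the value $g^y(i)$ depends on $y_s$ only through $h_s(i)$. Each key value is taken by at least $0.4L_\eta$ words, and the labels of those words sum to at most $2\eta L_\eta$ in absolute value. Hence
$$\sum_{y_s}g^y(i)z_s(i)\le5\eta\sum_{y_s}|g^y(i)|.$$
The good indices thus contribute at most $5\eta\sum_{y_s}\|g^y\|$, which is a contradiction. ∎

*Proof of Theorem 10.* Lemma 12 gives $w^*(\mathcal H)\le C\Lambda$. Take an admissible compressor for $\mathcal H$ with decoder $D$ and length $n$, and choose $y$ uniformly at random.

For each $s$, condition on the words at the other levels. Apply Lemma 13 to every $D(\kappa)$ with $|\kappa|<d_{s-5}$, and also to the function $(i,c)\mapsto-\sum_{r\ne s}4^{-r}z_r(i)$. The probability that any of the corresponding inequalities in Lemma 13 holds is at most
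$$\sum_sL_\eta\,2^{d_{s-5}-d_{s-4}}<1$$
for large $K$. We may therefore fix $y$ such that, for every $s$,
$$\langle f_y^y,z_s\rangle\ge4^{-s}-6\eta,\qquad\langle D(\kappa)^y,z_s\rangle\le6\eta\|D(\kappa)^y\|\quad\text{whenever }|\kappa|<d_{s-5}.\tag{14}$$

Let $\hat f=D(\kappa)$ be the estimate of $\Lambda f_y$. The pointwise variance constraint gives $\mathbb E\|\hat f^y\|^2\le2$. By unbiasedness and (14),
$$\Lambda(4^{-s}-6\eta)\le\mathbb E\langle\hat f^y,z_s\rangle\le9\eta+\mathbb E\big[\|\hat f^y\|\,\mathbf 1\{|\kappa|\ge d_{s-5}\}\big].$$
Since $\Lambda\ge1$ and $\eta\le4^{-s}/100$, the last expectation is at least $\Lambda4^{-s}/2$. Multiply by $4^s$ and sum over the $K$ levels:
$$\frac{\Lambda K}2\le\mathbb E\Big[\|\hat f^y\|\sum_s4^s\,\mathbf 1\{16^{s-5}\le|\kappa|\}\Big]\le\frac{4^6}3\,\mathbb E\big[\|\hat f^y\|\sqrt{|\kappa|}\big]\le\frac{4^6}3\sqrt{2n}.$$
Thus $n\ge c\Lambda^2K^2$, and $K\asymp\log m$. ∎

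## VI. Comparison with Existing Results

The generalization bounds in [4], [5] convert description length $n$ into metric entropy of order $n/\varepsilon^2$ and then apply chaining. Every scale contributes equally, which produces the factor $\log m$. Corollary 3 removes this factor under the same assumptions, and so sharpens every bound for a real-valued class obtained from that conversion.

In the opposite direction, the closest work is [6], which compares ADL with covering numbers and VC dimension. To see what a covering argument gives in terms of Gaussian complexity, put $G=1+w^*(\mathcal H)$. Suppose that the supremum-norm entropy is $O(G^2\varepsilon^{-2}\log m)$, the order familiar from linear classes [18]. A randomized telescoping sum over $O(\log m)$ scales then has length $O(G^2\log^3m)$. Theorem 4 gives $O(G^2\log^2m)$ without this assumption, and Theorem 10 shows that no method can do better.

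**Table I.** Real-valued classes on $m$ points. The last two rows assume values in $[-1,1]$.

| | Through covering numbers | This paper |
|---|---|---|
| Generalization from length $n\geq1$ | $O(\sqrt{n/m}\log m)$ [4], [5] | $O(\sqrt{n/m})$ |
| Length under a fixed measure | Determined up to logarithms | Determined up to constants |
| Pointwise ADL, upper bound | $O(G^2\log^3m)$, given the entropy bound above | $O(G^2\log^2m)$ |
| Pointwise ADL, worst-case lower bound | – | $\Omega(G^2\log^2m)$ |

## VII. Conclusion

We determined the extent to which approximate description length is a complete method for real-valued classes. On a fixed sample, unbiased description length is equivalent, up to universal constants, to a coarse covering term plus a squared local Gaussian complexity. Requiring small variance at every point costs a factor of order $\log^2m$ in the worst case. Our compressors are not claimed to be computationally efficient, and our results do not address vector-valued classes.

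## Appendix A: Proof of Lemma 8

Write $\Gamma^*=\Gamma^*(\mathcal H)$, and let $p=\lceil C\Gamma^*\rceil$ with $C$ large. For each sequence in $A^p$, choose a 4-net of $\mathcal H$ in the empirical $L_2$ norm that is contained in $\mathcal H$ and has at most $e^{\Gamma^*}$ elements. Let $T$ be the union of these nets. Then $\log|T|\lesssim\Gamma^*\log m$.

Fix $f\in\mathcal H$ and $\mu$. Apply Corollary 3 with sample size $p$, inputs drawn from $\mu$, labels $f(x)$, and loss $\min\{|z-y|,20\}$. It yields a sample on which the risk of every member of $\mathcal H$ exceeds its empirical risk by at most 1. Some $g$ in the corresponding net has empirical risk at most 4, and hence risk at most 5. It follows that $\mu\{|f-g|\ge20\}\le1/4$.

By the minimax theorem, there is a distribution on $T$ under which $\mathbb P(|f(x)-g(x)|\ge20)\le1/4$ for every $x$. Take $M=2\lceil4\log m\rceil+1$ independent draws. By Hoeffding's inequality, their pointwise median errs by at least 20 somewhere with probability at most $me^{-M/8}<1$. The at most $|T|^M$ possible medians therefore form the required cover. ∎

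## Appendix B: Proof of Lemma 11

Choose all symbols independently and uniformly. Fix $\eta$ and a set of $L=L_\eta$ words. By Hoeffding's inequality, each index is bad, independently of the others, with probability at most
$$8e^{-2\eta^2L}\le e^{-\eta^2L}/N.$$
Let $u=\lfloor2\eta^{-2}\log M\rfloor+1$. The probability that at least $u$ indices are bad is at most
$$N^u\big(e^{-\eta^2L}/N\big)^u\le M^{-2L}.$$
There are at most $M^L$ choices of the words, so the family fails to be $\eta$-balanced with probability at most $M^{-L}\le1/4$. A union bound over $\eta_1$ and $\eta_2$ completes the proof. ∎
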